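# Near, Yet Hidden: Exact Sampling Probabilities Do Not Make Small-Diameter Graphs Easy to Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WALK-ESTIMATE sampler of Nazi, Zhou, Thirumuruganathan, Zhang and Das walks for about twice the diameter of a graph, and then corrects the result using the walk's sampling probabilities. We ask whether *any* algorithm could have a query cost governed by the diameter if these probabilities were exact and free. The answer is no. We construct graphs with at most $n$ nodes, all within two hops of the starting node, on which every such algorithm needs $\Omega(\sqrt{\tau\log n})$ queries. Here $\tau$ bounds the burn-in period and may be a power of $n$. The bound is optimal, and it holds for both simple and Metropolis-Hastings random walks. It follows from a general construction that gives every vertex of a network a shortcut to the start, and hides these shortcuts from the sampling probabilities exactly, at all times.

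## 1. Introduction

A third party explores an online social network by asking for the neighbors of users it has already seen. This paper concerns the number of such queries needed to draw one random user.

### 1.1 Problem of Existing Work

Social networks have small diameters, but a random walk on them may need a long burn-in period. Nazi et al. [1] proposed to stop after about twice the diameter, estimate the probability $p_t(v)$ of the node $v$ reached, and correct the distribution by rejection sampling. Their analysis begins with IDEAL-WALK, which obtains $p_t(v)$ from an exact oracle.

They note that this choice of walk length fails on a barbell graph. That example, however, defeats only one way of using the oracle. A sampler could also use it to decide *where to go*. The numbers $p_t(v)$ carry global information, such as the stationary mass behind a bridge. On a tree, they let a sampler draw from any $p_t$ without ever backtracking (Section 7.1). This suggests the following question.

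> With exact sampling probabilities available for free, can a node be sampled with a number of queries polynomial in the diameter and $\log n$?

The known lower bounds for node sampling [2, 3] concern samplers without an oracle, so they do not answer it.

### 1.2 Our Idea: ALIGN-CLOAK

We start from a network whose typical vertex is far from the start, and give every vertex a shortcut. The shortcuts begin at a few of the start's many neighbors. Ordinarily, the oracle would single out these neighbors, because a shortcut changes their probabilities.

To prevent this, we attach *decoys* to all neighbors of the start. For each shortcut we design two decoys, so that the first has exactly the same effect on the walk as the second together with the shortcut. The neighbors then have identical probabilities at every step, and the sampler has to take the long way.

### 1.3 Outline of Technical Results

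Let $\tau(s)$ be the burn-in period from the start $s$, and $\tau_{\max}$ its maximum over all starts. Section 2 gives the definitions.

**Theorem 1.** *There is a constant $c_0>0$ such that the following hold for all sufficiently large $n$ and $\tau$.*

*(a) Let the input walk be the simple or the Metropolis-Hastings random walk, and let $\log_2 n\le\tau\le n^{c_0}$. There is a graph with at most $n$ nodes, all within two hops of $s$, and with $\tau(s)\le\tau$, on which every sampler with the exact oracle and bias at most $1/2$ has query cost at least $c_0\sqrt{\tau\log n}$.*

*(b) For the simple random walk, there is a graph with $\tau^{O(1)}$ nodes, all within two hops of $s$, and with $\tau_{\max}\le\tau$, on which every such sampler has query cost at least $c_0\sqrt\tau$.*

The sampler may even know the graph up to isomorphism. Two hops is the smallest radius possible, since at radius one a single query shows every node. Moreover, $2+\sqrt{\tau\ln n}$ queries suffice on *every* graph with $\tau(s)\le\tau$ (Section 7.1). In the range of part (a), radius two is therefore as hard as unrestricted diameter.

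### 1.4 Summary of Contributions

- We show that exact sampling probabilities do not allow sampling at a cost polynomial in the diameter and $\log n$.
- We determine the worst-case cost at radius two up to a constant factor, for both input walks of [1].
- We give a general reduction (Theorem 2) that turns lower bounds based on distance into lower bounds at radius two.

### 1.5 Paper Organization

Section 2 fixes the model and Section 3 states the reduction. Sections 4 and 5 develop its two components, and Section 6 proves the theorems. Section 7 discusses optimality and limitations. Related work and final remarks are in Sections 8 and 9.

## 2. Preliminaries

### 2.1 Graph Model

Let $G\langle V,E\rangle$ be a connected simple graph with $n$ nodes, neighbor sets $N(v)$, degrees $d(v)$ and starting node $s$. We consider two transition matrices $T$.

- The *simple random walk* (SRW) has $T(u,v)=1/d(u)$ for $v\in N(u)$. Its stationary distribution $\pi$ is proportional to degree.
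- The *Metropolis-Hastings random walk* (MHRW) has $T(u,v)=1/\max\{d(u),d(v)\}$ for $v\in N(u)$, and otherwise stays at $u$. Its stationary distribution $\pi$ is uniform.

Write $p_t(v)=T^t(s,v)$.

A *sampler* is a randomized algorithm that initially has seen only $s$. A *query* at a seen node $v$ returns $N(v)$, whose members become seen. For every seen node $v$, the oracle supplies $d(v)$ and the entire sequence $(p_t(v))_{t\ge0}$, exactly and for free. The sampler must output a seen node.

Node identifiers are assigned by a uniformly random permutation, and neighbor lists are sorted by identifier. A lower bound in this model also holds for worst-case identifiers.

### 2.2 Performance Measures

Let $\|\cdot\|$ denote total variation distance. The *query cost* of a sampler is its expected number of queries. Its *bias* is the distance between its output distribution and $\pi$. The *burn-in period* $\tau(v)$ is the least $t$ with $\|T^t(v,\cdot)-\pi\|\le1/10$, and $\tau_{\max}=\max_v\tau(v)$.

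### 2.3 Random Walks on Networks

A *network* is a finite set of vertices with symmetric weights $c(u,v)\ge0$, loops allowed. Let $\mathrm{vol}(u)=\sum_v c(u,v)$. The walk moves from $u$ to $v$ with probability $c(u,v)/\mathrm{vol}(u)$. Its *density* $x_t(u)=p_t(u)/\mathrm{vol}(u)$ satisfies

$$\mathrm{vol}(u)\,x_{t+1}(u)=\sum_v c(u,v)\,x_t(v).\tag{1}$$

Let $t_{\rm hit}$ be the largest expected hitting time between two vertices. We use three standard facts about connected networks [4, Chapters 4 and 10].

- **(F1)** The distance to stationarity never increases with time.
- **(F2)** If the weights are integers and the total volume is $W$, then $t_{\rm hit}\le W^2$. This follows from the commute-time identity.
- **(F3)** If $c(u,u)\ge\mathrm{vol}(u)/2$ for all $u$, then from any start the walk is within $1/100$ of stationarity after $O(t_{\rm hit})$ steps.

All constants in $O(\cdot)$ are absolute. Inequalities between vectors are entrywise.

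## 3. Overview of ALIGN-CLOAK

**Input & Output:** The input is a connected network $H$ with at least two vertices and a root $o$. It has integer weights $a(i,j)$, volumes $\mu(i)$ and total volume $W$. We assume $a(i,i)\ge 2\mu(i)/3$, which can be arranged by adding loops. Let $p^H_k$ be the distribution of its walk from $o$, and $\pi_H$ its stationary distribution. From now on, $t_{\rm hit}$ refers to $H$. The output is the following graph.

**Theorem 2.** *Let $B\ge W$ be an integer larger than an absolute constant. There are a simple graph $G$ with at most $B^{80}$ nodes, a start $s$, and a map $\varphi:V\to V_H$ with the following properties for SRW.*

1. *Every node is within two hops of $s$.*
2. *For every integer $Q$, a sampler making at most $Q$ queries sees a node $v$ with $\mathrm{dist}_H(o,\varphi(v))>Q$ with probability $O(1/B)$.*
3. *The image of $\pi$ under $\varphi$ is within $O(1/B)$ of $\pi_H$. For $0\le k\le B^3$,*
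$$\|p_{k+1}-\pi\|\le\|p^H_k-\pi_H\|+O(1/B).$$
4. *$\tau_{\max}=O(t_{\rm hit})$.*

*If $H$ is a path with loops, there is also a graph with at most $B^{500}$ nodes that has Properties 1–3 for MHRW.*

**Key Ideas:** We split the root into $R$ *ports* adjacent to $s$. Every other vertex receives a light edge, its *door*, to a secret port. The decoys are Doob transforms of the network without its root. A decoy's effect on its port is a quadratic form in the transforming vector, and a door's effect is a value of the associated bilinear form. The polarization identity therefore expresses a door as the difference of two decoys.

**Technical Challenges:** The transforming vectors are built from expected hitting times, whose denominators can be exponentially large. ALIGN perturbs the network to make these denominators small. CLOAK then builds the decoys, keeps their total volume negligible, and removes the weights.

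Throughout, we use the parameters

$$\kappa=R=B^4,\qquad J=\kappa^3B^6,\qquad \Lambda=4\kappa^3J^2,\qquad S=4\kappa J.$$

## 4. ALIGN

Let $V'=V_H\setminus\{o\}$. Give each $i\in V'$ a *twin* $i^*$, and call the members of $U=V'\cup\{i^*:i\in V'\}$ *sites*. Note that $|U|\le2B$.

We shall choose weights $A$ between sites and door weights $w$. The weights inherited from the root are $\rho(i)=\Lambda a(i,o)$ and $\rho(i^*)=0$. Write

$$m=A\mathbf 1+w+\rho,\qquad D=\mathrm{diag}(m),\qquad M=D-A,\qquad K=D^{-1}A.$$

**Lemma 1.** *There are a symmetric nonnegative integer matrix $A$ and positive integer vectors $w,g$ on $U$ with the following properties.*

- **(A1)** *$m=Jw$, $Mg=\kappa m$, and $\kappa\le g\le3\kappa t_{\rm hit}$.*
- **(A2)** *For distinct $i,j\in V'$, we have $A(i,j)=\Lambda a(i,j)$. For $i\in V'$, we have $A(i,i)=\Lambda a(i,i)+O(\Lambda\mu(i)/\kappa)$ and $m(i)=\Lambda\mu(i)(1+O(1/\kappa))$.*
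- **(A3)** *The only other site joined to $i^*$ is $i$. Also $m(i^*)\le\Lambda/\kappa$ and $1/2\le K(i^*,i^*)\le2/3$.*

The equation $Mg=\kappa m$ says that $g/\kappa=(I-K)^{-1}\mathbf 1$. This is the vector of expected times to leave $U$.

*Proof.* Let $f(i)$ be the expected time to hit $o$ from $i$ in $H$, and set $g(i)=\lfloor\kappa f(i)\rfloor$, with $g(o)=0$. For $i\in V'$, define

$$\gamma_i=\sum_{j\in V_H}a(i,j)\,(g(i)-g(j)),\qquad z_i=\kappa J-g(i).$$

Since $\sum_j a(i,j)(f(i)-f(j))=\mu(i)$, we have $|\gamma_i-\kappa\mu(i)|\le\mu(i)$. By (F2), $z_i=\kappa J(1+O(1/\kappa))$.

Choose $\nu_i\in\{1,\dots,z_i\}$ with $\nu_i\equiv-\kappa J^2\gamma_i\pmod{z_i}$, and set

$$g(i^*)=g(i)+2\kappa,\qquad A(i,i^*)=\eta_i:=\nu_i(z_i-2\kappa),$$

$$w(i^*)=2\kappa\nu_i,\qquad w(i)=\frac{\Lambda\gamma_i-2\kappa\eta_i}{z_i}.$$

The last numerator equals $4\kappa^2(\kappa J^2\gamma_i+\nu_i)-2\kappa\nu_i z_i$, so $w(i)$ is an integer. Take the remaining off-diagonal entries of $A$ as in (A2) and (A3), and choose the diagonal so that $m=Jw$.

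At a twin, this gives

$$m(i^*)=2\kappa J\nu_i\le\Lambda/\kappa,\qquad A(i^*,i^*)=\nu_i(\kappa J+g(i)),$$

which proves (A3). In particular $\eta_i\le\Lambda/\kappa$, so

$$m(i)=\frac{J(\Lambda\gamma_i-2\kappa\eta_i)}{z_i}=\Lambda\mu(i)(1+O(1/\kappa)).$$

It follows that

$$A(i,i)=m(i)-w(i)-\eta_i-\Lambda(\mu(i)-a(i,i))=\Lambda a(i,i)+O(\Lambda\mu(i)/\kappa).$$

This proves (A2), and shows that $w(i)$ and $A(i,i)$ are positive.

Finally, $(Mg)(u)=\sum_v A(u,v)(g(u)-g(v))+(w(u)+\rho(u))g(u)$ for every site $u$. Therefore

$$(Mg)(i)=\Lambda\gamma_i-2\kappa\eta_i+w(i)g(i)=w(i)(z_i+g(i))=\kappa m(i),$$

$$(Mg)(i^*)=2\kappa\eta_i+2\kappa\nu_i(g(i)+2\kappa)=2\kappa\nu_i\cdot\kappa J=\kappa m(i^*).$$

The bounds on $g$ follow from $1\le f(i)\le t_{\rm hit}$. ∎

## 5. CLOAK

### 5.1 Decoys: Main Idea and Analysis

Let $h$ be a positive integer vector on $U$ with $Mh>0$. An *$h$-decoy* is a copy of $U$ attached to a single port. The weight between the copies of $i$ and $i'$ is $h(i)h(i')A(i,i')$, including when $i=i'$. The weight between the copy of $i$ and the port is $h(i)(Mh)(i)$. The copy of $i$ thus has volume $h(i)^2m(i)$.

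We use the vectors $h_j^\pm=g\pm e_j$ for $j\in U$, where $e_j$ is the $j$th unit vector. They are admissible because $g\ge\kappa$, and because $|Me_j|\le m$ gives $Mh^\pm_j\ge(\kappa-1)m>0$.

**Lemma 2.** *For every polynomial $\Psi$ in $K$ and every $j\in U$,*

$$(h_j^+)^\top M\Psi h_j^+=(h_j^-)^\top M\Psi h_j^-+Sw(j)\,(\Psi\mathbf 1)(j).\tag{2}$$

*Proof.* Each matrix $DK^k$ is symmetric, and hence so is $M\Psi=D\Psi(I-K)$. By (A1), $(I-K)g=\kappa\mathbf 1$. The difference of the two quadratic forms is therefore

$$4e_j^\top M\Psi g=4\kappa\,e_j^\top D\Psi\mathbf 1=4\kappa m(j)\,(\Psi\mathbf 1)(j),$$

and $4\kappa m(j)=Sw(j)$. ∎

### 5.2 The Cloaked Network

Fix an injection $\omega:U\to\{1,\dots,R\}$. The network $\mathcal N_\omega$ consists of $s$, ports $1,\dots,R$, the sites, and decoys, with the following weights.

1. Each port has weight $1/2$ to $s$ and a loop of weight $S\Lambda a(o,o)/R$.
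2. The weights between sites are $SA$.
3. Each site $j$ has weight $S\rho(j)/R$ to every port. Its door adds weight $Sw(j)$ to port $\omega(j)$.
4. Each port $r$ has one decoy for every $j\in U$. It is an $h_j^-$-decoy if $\omega(j)=r$, and an $h_j^+$-decoy otherwise.

All weights except those at $s$ are integers. Every vertex other than $s$ and the ports is joined to a port.

**Lemma 3.** *Start the walk on $\mathcal N_\omega$ at $s$. The volumes and densities of $s$, the ports and the sites do not depend on $\omega$, at any time. Those of the vertices of an $h$-decoy depend on $\omega$ only through $h$.*

*Proof.* Site $j$ has volume $Sm(j)$. An $h$-decoy adds $h^\top Mh$ to the volume of its port. By (2) with $\Psi=I$, the decoys and the possible door at any port add

$$\beta:=\sum_j (h^+_j)^\top Mh_j^+$$

in total. This proves the statement about volumes.

We show by induction that there are numbers $y_t$ and polynomials $\Psi_t$ in $K$ such that, at time $t$:

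- every port has density $y_t$;
- the sites have density vector $\Psi_t\mathbf 1$;
- the copy of $i$ in an $h$-decoy has density $(\Psi_t h)(i)/h(i)$;
- $y_t$, $\Psi_t$ and $x_t(s)$ are independent of $\omega$.

At time zero, take $y_0=0$ and $\Psi_0=0$. For the inductive step, let $\Psi_{t+1}=K\Psi_t+y_t(I-K)$. In an $h$-decoy, equation (1) reads

$$h(i)^2m(i)\,x_{t+1}(i)=h(i)\,(A\Psi_th)(i)+y_t\,h(i)\,(Mh)(i).$$

Thus $x_{t+1}(i)=(\Psi_{t+1}h)(i)/h(i)$. The total weights from the sites to the ports are $S(\rho+w)=SM\mathbf 1$, so the same calculation with $h=\mathbf 1$ applies to the sites. Also $x_{t+1}(s)=y_t$.

At a port without a door, the right side of (1) is

$$\frac{x_t(s)}2+\frac{S\Lambda a(o,o)}R\,y_t+\frac SR\,\rho^\top\Psi_t\mathbf 1+\sum_{j\in U}(h_j^+)^\top M\Psi_th_j^+.$$

At port $\omega(j)$, the $j$th term of the sum is replaced by the right side of (2) with $\Psi=\Psi_t$, which is the same number. All ports have equal volume, so they have a common density $y_{t+1}$, independent of $\omega$. ∎

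We next check that these additions hardly disturb the walk. Let $\tilde H$ be $H$ with its root split into the $R$ ports. Its weights $\tilde a$ agree with $a$ on $V'$, and $\tilde a(r,i)=a(o,i)/R$ and $\tilde a(r,r)=a(o,o)/R$. Distinct ports are not joined.

**Lemma 4.** *From every vertex of $\tilde H$, the one-step distributions of $\mathcal N_\omega$ and $\tilde H$ are within $O(1/\kappa)$. So are their stationary distributions. The total volume of $\mathcal N_\omega$ is $O(B^{71})$, and its largest weight is a loop at some $i^\circ\in V'$.*

*Proof.* We have $h^\pm_j\le4\kappa B^2$ and $\sum_i m(i)=O(\Lambda B)$. Hence both $\beta$ and the total volume of the decoys at one port are

$$O(|U|\cdot\kappa^2B^4\cdot\Lambda B)=O(\kappa^2B^6\Lambda)=O\!\left(\frac{S\Lambda}{R\kappa}\right).$$

For a vertex $u$ of $\tilde H$, compare its weights in $\mathcal N_\omega$ with $S\Lambda\tilde a(u,\cdot)$. The sum of the absolute differences is an $O(1/\kappa)$ fraction of $S\Lambda\sum_v\tilde a(u,v)$. For a port, this holds because the sum is $\beta+1/2$. For $u\in V'$, it follows from (A2), (A3) and $w=m/J$.

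The remaining vertices are $s$, the twins and the decoy vertices. Their total volume is $O(S\Lambda W/\kappa)$. This proves both comparisons, and shows that the total volume is $O(S\Lambda W)=O(B^{71})$.

The loop at $i\in V'$ has weight at least $(2/3-O(1/\kappa))S\Lambda\mu(i)$. An edge from $i$ to another member of $V'$ has weight at most $S\Lambda\mu(i)/3$. Every weight not of these two kinds is $O(S\Lambda B/\kappa)$. The last claim follows. ∎

### 5.3 Removing the Weights

We replace each vertex $u\ne s$ by a set of nodes, its *cell*. The node $s$ is a cell by itself, and is adjacent to every node of every port cell.

**Simple random walk.** Let $q=2c(i^\circ,i^\circ)+1$, where $c$ denotes the weights of $\mathcal N_\omega$. The cell of $u$ is $\{u\}\times\mathbb Z_q$. Join $(u,x)$ to $(v,y)$ when the cyclic distance between $x$ and $y$ lies in $[1,c(u,v)]$.

A node in the cell of $u\ne s$ then has exactly $2c(u,v)$ neighbors in the cell of $v$, including when $v=u$ or $v=s$. The cell of $i^\circ$ is a clique. There are $O(R|U|^2)=O(B^6)$ cells, and so $O(B^{77})$ nodes.

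**Metropolis-Hastings random walk.** Suppose that $H$ is a path, and let $\Delta=B^{400}$. Change each weight at $s$ to $1/(2\Delta R)$, and subtract this amount from each port loop. The proofs of Lemmas 3 and 4 are unaffected. Every volume except that of $s$ is now an integer. Give the cell of $u$ exactly $2\Delta\,\mathrm{vol}(u)$ nodes, which for $s$ is one node.

We prescribe a degree $d_u$ for the nodes of each cell $u\ne s$. For a port, let $d_u=\Delta$. Any other such $u$ has at most three neighbors besides itself and the ports. Multiply their volumes, $\mathrm{vol}(u)$ and the common port volume. The product is at most $\Delta$, and we let $d_u$ be its least multiple in $[\Delta,2\Delta]$.

For adjacent distinct $u,v\ne s$, give each node of cell $u$

$$\frac{c(u,v)\max\{d_u,d_v\}}{\mathrm{vol}(u)}\tag{3}$$

neighbors in cell $v$. This number is an integer by the choice of degrees, and the two sides count the same number of edges.

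Loops carry at least half of each volume, and nearly two thirds or more at a port. The sum of (3) over $v$ is therefore at most $\Delta$, and at most $\Delta-1$ at a port. Each cell $u\ne s$ has an even number of nodes, larger than $2\Delta$. Hence the required biregular bipartite graphs exist, and a regular graph inside the cell raises the degree to $d_u$. We choose all these graphs by a fixed rule that ignores the numbering of the ports.

By (3), MHRW moves from a node of cell $u$ to cell $v$ with probability $c(u,v)/\mathrm{vol}(u)$. This also holds for moves to and from $s$, since $d(s)=2\Delta R\,\mathrm{vol}(r)\ge\Delta$ for a port $r$. The graph has $O(B^{471})$ nodes.

**Common properties.** Call either graph $G_\omega$. The sequence of cells visited by its walk is the walk on $\mathcal N_\omega$, and $\pi$ is constant on each cell. By reversibility, a distribution that is constant on each cell remains so. In particular, $p_t$ at a node is the network probability of its cell divided by the size of the cell.

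Let $\varphi$ send the cells of $i$ and $i^*$ to $i$, and all other nodes to $o$. Permuting the ports shows that the graphs $G_\omega$ are isomorphic, by maps that preserve $s$ and $\varphi$. We take $G$ to be any one of them.

## 6. Query Cost and Burn-In Period

### 6.1 Proof of Theorem 2

**Property 1.** Every node outside $s$ and the port cells has a neighbor in a port cell.

**Property 2.** Call $\mathrm{dist}_H(o,\varphi(v))$ the *depth* of $v$. All depths are below $B$, so we may assume $Q\le B$.

Run the sampler on $G_\omega$ for a uniformly random injection $\omega$. In place of the identifier of a seen node, show its cell and its index in the cell. This can only help, since the sampler can generate random identifiers itself. We also disclose the following information.

- At a query in the cell of site $j$, we disclose $\omega(j)$.
- At a query in the cell of port $r$, or in one of its decoys, we disclose which site, if any, has its door at $r$.

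By Lemma 3 and Section 5.3, these disclosures determine the answer to each query. This includes the degrees and the full probability sequences of all the neighbors returned. The answer at $s$ does not depend on $\omega$ at all. Given the history, $\omega$ is thus uniform among the injections consistent with the disclosures.

Call a port *exposed* once it occurs in a disclosure. Each query exposes at most one port. Call a query *lucky* if it is made at an unexposed port, or in one of its decoys, and that port has a door. Given the history, each query is lucky with probability at most $|U|/(R-Q)$. The probability of any lucky query is therefore at most

$$\frac{Q|U|}{R-Q}=O(B^{-2}).$$

Suppose that no query is lucky. A query at a site reveals nodes of depth at most one more than that site. A query at a port reveals nodes of depth at most one, and possibly nodes of a site at which a query has already been made. All other queries reveal only nodes of depth zero. By induction, every node seen after $k$ queries has depth at most $k$.

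**Property 3.** The claim about $\pi$ follows from Lemma 4.

Start the walk on $\tilde H$ at a uniform port or at a vertex of $V'$. At each time the ports are equally likely, so its distance to stationarity equals that of the corresponding walk on $H$. By Lemma 4, the walks on $\tilde H$ and $\mathcal N_\omega$ can be coupled to agree for $k$ steps, except with probability $O(k/\kappa)$. For $k\le B^3$, their distances to stationarity therefore differ by $O(1/B)$.

For a distribution that is constant on cells, the distance to stationarity is the same in $G$ and in $\mathcal N_\omega$. The walk from $s$ is uniform on the port cells after one step, which gives the claimed inequality.

**Property 4.** From any start, the walk on $\mathcal N_\omega$ reaches a vertex of $\tilde H$ in expected time $O(t_{\rm hit})$. This takes one step from $s$, and at most three in expectation from a twin, by (A3). Inside an $h$-decoy, the transition matrix is $\mathrm{diag}(h)^{-1}K\,\mathrm{diag}(h)$. The expected exit time from the copy of $i$ is thus

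$$\frac{((I-K)^{-1}h)(i)}{h(i)}\le\frac{\max h}{h(i)}\cdot\frac{g(i)}\kappa\le8t_{\rm hit}.$$

From any of its vertices, the walk on $\tilde H$ traverses the loop at $i^\circ$ in expected time $O(t_{\rm hit})$, because each visit to $i^\circ$ leads to this with probability at least $2/3$. Now apply Markov's inequality and the coupling above. With probability at least $0.98-O(1/B)$, the walk on $G$ takes a step inside the cell of $i^\circ$ within $O(t_{\rm hit})$ steps.

That cell is a clique, so after the first such step the position is within $1/q$ of uniform on it. By (F3) and the proof of Property 3, a further $O(t_{\rm hit})$ steps bring the distribution within $0.01+O(1/B)$ of $\pi$. By the strong Markov property and (F1), the distance to $\pi$ at some fixed time $O(t_{\rm hit})$ is at most $0.03+O(1/B)\le1/10$. ∎

### 6.2 Case Study: Weighted Paths

*Proof of Theorem 1.* For positive integers $\ell$ and $b$, let $H$ be the path $0,1,\dots,L$ with $L=\ell b$ and root $0$. Set $a(i,i+1)=2^{\lfloor i/\ell\rfloor}$. Give each vertex a loop of twice the total weight of its other edges. Then $W\le6\ell2^b$.

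Let $Q=\lfloor L/10\rfloor$. The edge weights are nondecreasing, so $\pi_H(\{0,\dots,Q\})\le(Q+1)/L$.

Apply Theorem 2 to $H$, and consider a sampler with query cost at most $Q/4$. It stops within $Q$ queries with probability at least $3/4$. By Property 2, its output has depth at most $Q$ with probability at least $3/4-O(1/B)$. By Property 3, such nodes have stationary mass at most $1/10+1/L+O(1/B)$. For large $L$, its bias exceeds $1/2$. Every sampler with bias at most $1/2$ therefore has query cost $\Omega(L)$.

For part (a), we bound the burn-in period. The expected time to go from $i$ to $i+1$ in $H$ is

$$\frac{\sum_{k\le i}\mu(k)}{a(i,i+1)}\le\frac{6\sum_{k\le i}a(k,k+1)}{a(i,i+1)}\le12\ell.$$

Two lazy walks on a path can be coupled so that they never cross and stay together after meeting. The walk from $0$ has then met a stationary walk by the time it reaches $L$. Hence $\|p_k^H-\pi_H\|\le12\ell^2b/k$.

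For $\log_2n\le\tau\le n^{1/1000}$, choose

$$B=\lfloor n^{1/500}\rfloor,\qquad b=\lfloor\tfrac12\log_2B\rfloor,\qquad \ell=\left\lfloor\sqrt{\tau/(300b)}\right\rfloor\ge1.$$

For large $n$ we have $W\le B$, and $G$ has at most $n$ nodes. Property 3 with $k=240\ell^2b\le B^3$ gives $\tau(s)\le k+1\le\tau$. Finally, $L=\ell b=\Omega(\sqrt{\tau\log n})$.

For part (b), take $b=1$ and $B=W=6L$. Property 4 and (F2) give $\tau_{\max}=O(L^2)$. Choose $L$ to be a small enough constant multiple of $\sqrt\tau$. ∎

## 7. Discussions

### 7.1 The Lower Bound Is Optimal

A matching upper bound follows from two known tools: the random path that follows an acyclic flow [5, Chapter 3], and the control of probability currents by entropy production, as in [6]. We include the short argument for completeness.

**Proposition 1.** *For SRW or MHRW on any connected graph, and any $t$, a sampler can draw exactly from $p_t$ at query cost at most $2+\sqrt{t\ln n}$.*

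*Proof.* Let $C(u,v)=\pi(u)T(u,v)$, $\xi_k=p_k/\pi$ and $\psi=\sum_{k<t}\xi_k$. Define

$$F(u,v)=\sum_{k<t}\big(p_k(u)T(u,v)-p_k(v)T(v,u)\big)=C(u,v)(\psi(u)-\psi(v)).$$

One query at $u$ determines $F(u,\cdot)$. At $u$, the sampler stops with weight $p_t(u)$ and moves to $v$ with weight $F(u,v)_+$. Each move decreases $\psi$, so no node is visited twice.

We have $\sum_vF(u,v)=\mathbf 1_{u=s}-p_t(u)$. Induction in decreasing order of $\psi$ then shows that $u$ is visited with probability $p_t(u)+\sum_vF(u,v)_+$. The output thus has distribution $p_t$, and the expected number of moves is $\frac12\sum_{u,v}|F(u,v)|$.

To bound this sum, write

$$\psi(u)-\psi(v)=\sum_{k<t}(\xi_k(u)-\xi_{k+1}(v))+\xi_t(v)-\xi_0(v).$$

Both $C(u,v)\xi_k(u)$ and $C(u,v)\xi_{k+1}(v)$ are probability distributions on ordered pairs. Their relative entropy is $I_k-I_{k+1}$, where $I_k=\sum_up_k(u)\ln\xi_k(u)\ge0$. Also $I_0=\ln(1/\pi(s))\le2\ln n$. The Pinsker and Cauchy-Schwarz inequalities give

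$$\sum_{u,v}|F(u,v)|\le2+\sum_{k<t}\sqrt{2(I_k-I_{k+1})}\le2+2\sqrt{t\ln n}.$$

The number of queries is one more than the number of moves. ∎

Taking $t=\tau\ge\tau(s)$ gives bias at most $1/10$, and matches Theorem 1(a).

### 7.2 Limitations of ALIGN-CLOAK

Our result concerns the worst case, and does not conflict with the experiments of [1]. It shows that a guarantee for walks of about diameter length must use some property of social networks beyond their diameter.

The exponents in Theorem 2 are large, and we have not optimized them. Our graphs also have polynomially large degrees. This is unavoidable at radius two, but we do not settle the case of bounded degree and logarithmic diameter.

Finally, the factor $\sqrt{\log n}$ is obtained for the burn-in period from $s$. In terms of $\tau_{\max}$, that factor still separates our two bounds.

## 8. Related Work

**Sampling Nodes by Neighborhood Queries:** The oracle, and the proposal to tie the walk length to the diameter, come from [1]. Without an oracle, Chierichetti et al. [2] sample nearly uniform nodes with $\tilde O(t_{\rm mix}d_{\rm avg})$ queries, and Chierichetti and Haddadan [3] prove an $\Omega(t_{\rm mix}d_{\rm avg})$ lower bound. In their proof, the sampler cannot tell whether stars have been attached to the graph. An exact oracle tells these cases apart, since it reveals the number of edges.

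**Mixing in Diameter Time:** Chains with auxiliary memory can mix in time proportional to the diameter [7, 8]. These chains are designed for the labeled graph. Theorem 1 shows that knowing the unlabeled graph and all sampling probabilities is not enough.

**Lower Bounds with Diffusion Oracles:** Xun and Price [9] prove query lower bounds for diffusion sampling in Euclidean space. They charge for oracle calls, and hide information in the oracle's permitted error. Our oracle is free and has no error.

**Cloaking and Switching:** Cloaking in resistor networks is studied in [10]. DeGiovanni and Guevara Vasquez [11] hide changes in a weighted graph from expected visit counts summed over time. We need equality at each time, in an unweighted graph, with decoys much smaller than the region they imitate. Exchanging edges while preserving spectral data goes back at least to Godsil-McKay switching [12], and the Doob transform is classical [4, Chapter 17]. We know of no earlier use of a pair of Doob transforms to imitate an edge.

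## 9. Final Remarks

We asked whether exact sampling probabilities make the diameter the right measure of the cost of sampling a node. They do not: for both standard random walks, graphs of radius two attain the general worst-case cost $\Theta(\sqrt{\tau\log n})$.

Our construction hides shortcuts from the walk that begins at $s$, which is the walk that WALK-ESTIMATE uses. It remains open whether an oracle for walks from *every* seen node allows a cost polynomial in the diameter and $\log n$.

## References

[1] A. Nazi, Z. Zhou, S. Thirumuruganathan, N. Zhang, and G. Das. Walk, not wait: Faster sampling over online social networks. arXiv:1410.7833, 2014.

[2] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, and T. Sarlós. On sampling nodes in a network. In *WWW*, 2016.

[3] F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. In *ICALP*, 2018. arXiv:1710.08815.

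[4] D. A. Levin and Y. Peres, with contributions by E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, second edition, 2017.

[5] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[6] N. Shiraishi, K. Funo, and K. Saito. Speed limit for classical stochastic processes. *Physical Review Letters*, 121:070601, 2018.

[7] K. Jung, D. Shah, and J. Shin. Distributed averaging via lifted Markov chains. arXiv:0908.4073, 2009.

[8] S. Apers, F. Ticozzi, and A. Sarlette. Lifting Markov chains to mix faster: Limits and opportunities. arXiv:1705.08253, 2017.

[9] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[10] M. Lassas, M. Salo, and L. Tzou. Inverse problems and invisibility cloaking for FEM models and resistor networks. arXiv:1307.1539, 2013.

[11] T. DeGiovanni and F. Guevara Vasquez. Cloaking for random walks using a discrete potential theory. arXiv:2405.07961, 2024.

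[12] C. D. Godsil and B. D. McKay. Constructing cospectral graphs. *Aequationes Mathematicae*, 25:257–268, 1982.
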